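# Optimal Pricing and Inventory Learning under Censored Multiplicative Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer that sells out pays for lost sales that it cannot count. When demand noise is additive, this hidden cost can be removed from price comparisons, and the optimal learning rates are known. The case of multiplicative noise, in which price also changes the spread of demand, has remained open. We settle it, up to logarithmic factors, for the full location–scale model, with or without inventory carryover. Two lower-tail statistics of sales determine mean demand at every price up to one common scalar, which only overstocking can reveal. We propose Tail-Calibrated Elimination (TCE), which estimates this scalar just accurately enough to separate the prices still in contention. With a bounded third moment, the minimax regret is $\widetilde\Theta(T^{2/3})$ for smooth profit curves and $\widetilde\Theta(\sqrt T)$ for strongly concave ones. The additive rate $T^{3/5}$ is unattainable even when profit is concave and the demand curve is known up to a constant factor. We also determine the optimal rates for heavier tails and for noise that depends arbitrarily on price.

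## 1 Introduction

A price cut usually raises both the level of demand and its variability. Inventory theory represents this by the multiplicative model $D=\sigma(p)\xi$, one of its two standard demand models. The other is the additive model $D=\lambda(p)+\xi$. Both are cases of the location–scale model $D=\lambda(p)+\sigma(p)\xi$ (Young, 1978; Petruzzi and Dada, 1999).

A seller who learns such a model while operating sees only sales. The penalty for unmet demand is unobserved, and hence so is profit. For additive noise, Chen et al. (2024) overcame this obstacle. They obtained regret $\widetilde O(\sqrt T)$ under a concavity condition, and the optimal rate $\widetilde\Theta(T^{3/5})$ for twice-smooth profit curves. Their estimator needs the demand laws at different prices to be translates of one another, and their work leaves multiplicative noise open.

Han et al. (2026a) recently introduced a simpler way to compare prices under additive noise. An observable score exceeds profit, on average, by a multiple of mean demand. A low demand quantile is visible in sales and moves with mean demand, so subtracting it leaves an offset common to all prices. Under multiplicative noise, the remaining offset varies with price and depends on the censored tail. We therefore ask:

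*When price changes the spread of demand, how much of the hidden tail must a seller uncover, and what regret does this force?*

Our answer has three parts.

1. **Calibration up to one hidden number.** We extend the calibration of Han et al. (2026a) to two lower-tail means. They reduce the effect of the censored tail, at all prices together, to a single coefficient. Estimating them needs no lower bound on the demand density.

2. **Overstocking only as needed.** An error in this coefficient affects a price comparison in proportion to the difference in scale between the two prices. TCE measures that difference from sales and overstocks accordingly. With one tuning, it adapts both to strong concavity and to additive noise.

3. **Matching lower bounds.** We determine the minimax exponent for Lipschitz, smooth and strongly concave profit, under every moment condition of order above one. With a bounded third moment, the rates up to logarithmic factors are as follows.

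| Noise | Lipschitz | Smooth | Strongly concave |
|---|---|---|---|
| Additive (earlier work) | $T^{2/3}$ | $T^{3/5}$ | $T^{1/2}$ |
| Multiplicative or location–scale (this paper) | $T^{2/3}$ | $T^{2/3}$ | $T^{1/2}$ |
| Arbitrary price dependence (this paper) | $T^{3/4}$ | $T^{5/7}$ | $T^{2/3}$ |

## 2 Related Work

**Joint pricing and inventory learning.** Chen et al. (2019) allow multiplicative noise, but unmet demand is backlogged and therefore observed. With censoring, Chen et al. (2020) assume a parametric demand law. Chen et al. (2021, 2024) treat nonparametric demand with additive noise. Han et al. (2026a, 2026b) add contexts and keep the noise additive. The $T^{2/3}$ lower bound of Han et al. (2026b) comes from searching a once-differentiable profit curve. Ours comes from censoring and holds for analytic concave curves. Our starting point is the surrogate score and visible-quantile correction of Han et al. (2026a). That paper never needs to stock above the optimal range, whereas we show that multiplicative noise makes this unavoidable.

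**Pricing or stocking alone under censoring.** Xu et al. (2025) and Zhang et al. (2026) choose prices for exogenous inventories. The latter permit general price-dependent noise, but their objective is revenue, which is observed. Without pricing, the hidden part of the cost does not depend on the decision and can be dropped (Agrawal and Jia, 2022). Our inventory subroutine approaches the optimal level from above, following the optimistic principle of Y. Han et al. (2026). Treating carryover as an excess over a target level follows Huh and Rusmevichientong (2009).

**Bandits and costly information.** Regret of order $T^{2/3}$ is familiar when information must be purchased (Bartók et al., 2014; Seldin et al., 2014), and our lower bounds use that mechanism. The price search is a form of zooming (Kleinberg et al., 2008; Bubeck et al., 2011). The tail estimator combines truncation (Bubeck et al., 2013) with multilevel sampling (Giles, 2008). What is new is the reduction to one purchased coefficient, the rule for how accurately to estimate it, and the resulting sharp rates.

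## 3 Problem Setup

**Decisions and feedback.** Prices lie in $\mathcal P=[p_{\min},p_{\max}]$, an interval of length $|\mathcal P|>0$ with $p_{\min}>0$. The unit lost-sales cost $b>0$ and holding cost $h>0$ are known.

In round $t=1,\dots,T$, the seller holds $x_t$ units, with $x_1=0$. It chooses a price $p_t$ and a stock level $y_t\ge x_t$, possibly at random. Given the past, demand $D_t\ge0$ has an unknown distribution function $F_{p_t}$. The seller sees only $O_t=\min\{D_t,y_t\}$. With carryover $x_{t+1}=y_t-O_t$, and without it $x_{t+1}=0$. All results hold in both models.

**Profit and learning objective.** Define

$$
Q(p,y)=\mathbb E_{D\sim F_p}\big[p\min\{D,y\}-b(D-y)^+-h(y-D)^+\big],\qquad G(p)=\max_{y\ge0}Q(p,y).
$$

Put $G^*=\max_pG(p)$ and $\Delta(p)=G^*-G(p)$. An informed seller earns $TG^*$ by repeating an optimal action, and no policy earns more. The regret of a policy $\pi$ is

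$$
\mathsf{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\{G^*-Q(p_t,y_t)\}.
$$

Let $\mu(p)$ be the mean of $F_p$, and let $q_p(u)=\inf\{y:F_p(y)\ge u\}$. Write

$$
C_p=p+b+h,\qquad \phi(p)=\frac{p+b}{C_p},\qquad \rho=\phi(p_{\min}),\qquad \bar\phi=\phi(p_{\max}).
$$

The right derivative of $Q(p,\cdot)$ is $C_p(\phi(p)-F_p(y))$. Hence $y^*(p)=q_p(\phi(p))$ is an optimal inventory, and

$$
G(p)-Q(p,y)=C_p\int_{y^*(p)}^{y}\big(F_p(z)-\phi(p)\big)\,dz.\tag{1}
$$

**Demand structure and regularity.** The seller knows the numerical bounds in the following assumptions.

**Assumption 1 (Moments).** For some $\gamma\in(1,3]$, $M\ge1$ and $\mu_0>0$, every price satisfies $\mathbb E[D^\gamma\mid p]\le M$ and $\mu(p)\ge\mu_0$.

Bounded, exponential and lognormal demands all allow $\gamma=3$. We set

$$
r=\frac{\gamma+1}{\gamma-1}\ge2,\qquad \bar\mu=M^{1/\gamma},\qquad \bar y=\frac{\bar\mu}{1-\bar\phi},\qquad \ell=2\log(eT).
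$$

Then $\mu(p)\le\bar\mu$, and Markov's inequality gives $y^*(p)\le\bar y$. Below, $c$ and $C$ are positive constants that depend only on $\mathcal P,b,h$ and the bounds in the assumptions.

**Assumption 2 (Price regularity).** One of the following holds for a constant $L$.

- **(Lip)** $G$ is $L$-Lipschitz. We set $\beta=1$.
- **(sm)** In addition, $G(p)+Lp^2$ is convex. We set $\beta=2$.
- **(qg)** In addition to (sm), $\Delta(p)\ge(p-p^*)^2/L$ for a maximizer $p^*$. Again $\beta=2$.

The convexity in (sm) holds if $|G''|\le2L$. The quadratic growth in (qg) holds if $G''\le-2/L$.

**Assumption 3 (Location–scale demand).** Demand at price $p$ is distributed as $\lambda(p)+\sigma(p)\xi$ with $\xi\sim F$, where $\lambda,\sigma,F$ are unknown. The scale $\sigma$ is $L$-Lipschitz and at least $\sigma_0>0$. Moreover,

$$
s_F:=\frac1\rho\int_0^\rho F^{-1}(u)\,du-\frac2\rho\int_0^{\rho/2}F^{-1}(u)\,du\ \ge\ s_0>0 .
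$$

The last condition says that the lower tail is not a single point. If $F$ has a density bounded by $f_{\max}$, it holds with $s_0=\rho/(4f_{\max})$. Demand is *multiplicative* if $\lambda\equiv0$ and *additive* if $\sigma$ is constant. We call the model *unrestricted* when Assumption 3 is dropped.

## 4 Learning and Deciding with a Tail-Calibrated Reward

### 4.1 Reducing the Hidden Profit to One Coefficient

Following Han et al. (2026a), consider the observable score $(p+b)O-h(y-O)$. It equals realized profit plus $bD$. It also equals $(p+b)\{y-(y-D)^+/\phi(p)\}$.

For $u\in(0,1)$, the lower-tail mean of demand has the variational form (Rockafellar and Uryasev, 2002)

$$
\Lambda_u(p):=\frac1u\int_0^uq_p(v)\,dv=\max_{y\ge0}\Big\{y-\frac1u\mathbb E[(y-D)^+\mid p]\Big\},\tag{2}
$$

and the maximum is attained at $y=q_p(u)$. Consequently,

$$
G(p)=S(p)-b\mu(p),\qquad S(p):=(p+b)\Lambda_{\phi(p)}(p).\tag{3}
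$$

Only $\mu(p)$ depends on demand above the optimal inventory. To calibrate it, define

$$
A(p)=\Lambda_\rho(p),\qquad B(p)=\Lambda_\rho(p)-\Lambda_{\rho/2}(p).
$$

These satisfy $0\le B(p)\le A(p)\le\mu(p)$. Put $B_0=s_0\sigma_0$ and $\bar\theta=\bar\mu/B_0$.

**Lemma 1 (Calibration).** Under Assumptions 1 and 3, $B(p)=s_F\sigma(p)\ge B_0$. There is a single $\theta\in[0,\bar\theta]$ such that, at every price,

$$
\mu(p)=A(p)+\theta B(p),\qquad G(p)=S(p)-bA(p)-b\theta B(p).
$$

The functions $S,A,B$ are by-products of learning the inventory. The routine $\mathsf{Search}(p,\varepsilon)$ lowers its stock toward $y^*(p)$ in batches of doubling length. It then evaluates (2) on its last batch of sales. The next two statements refer to an event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix A.

**Proposition 1 (Inventory search).** Let $0<\varepsilon\le1$. A complete call of $\mathsf{Search}(p,\varepsilon)$ lasts $n(\varepsilon)$ rounds, where $\ell\varepsilon^{-2}\le n(\varepsilon)\le C\ell\varepsilon^{-2}$. On $\mathcal E$, it estimates each of $S(p),A(p),B(p)$ within $\varepsilon$. Also on $\mathcal E$, the stock targets $\hat y_t$ in the first $n$ rounds of any search satisfy

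$$
\sum_t\{G(p)-Q(p,\hat y_t)\}\le C\sqrt{\ell n}.
$$

The coefficient $\theta$ requires mean demand at one price. The routine $\mathsf{Probe}(p,\delta)$ obtains it by stocking $2^k$ units for $n_k$ rounds, for $k=0,\dots,K$. Its *volume* $W(\delta)=\sum_k2^kn_k$ is known before it starts.

**Proposition 2 (Tail probe).** Let $0<\delta\le1$. Then $W(\delta)\le C\ell\log^3(2/\delta)\,\delta^{-r}$. On $\mathcal E$, a complete call of $\mathsf{Probe}(p,\delta)$ estimates $\mu(p)$ within $\delta$.

### 4.2 Eliminating Prices with Limited Overstocking

By Lemma 1, an error $\delta$ in $\theta$ changes the comparison of $p$ and $p'$ by $b\delta|B(p)-B(p')|$. The required accuracy thus depends on the range of $B$ over the competing prices, and this range is observable.

TCE works in phases with accuracies $\varepsilon_j=2^{-\beta j}$. In phase $j$, it runs an inventory search at every active price and computes the range $\hat\omega_j$ of the estimates of $B$. It then runs one probe, with accuracy

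$$
\delta_j=\frac{\varepsilon_j}{\max\{\hat\omega_j,\varepsilon_j\}}.
$$

The resulting estimate of $\theta$ calibrates all active prices. Inferior prices are removed, and the grid is refined around the rest. If the probe volume would exceed $T\varepsilon_j$, TCE commits to an active price instead. In unrestricted mode, it probes every active price with accuracy $\varepsilon_j$. Appendix B gives the full procedures.

## 5 Main Results

Let $\mathcal P_\varepsilon=\{p:\Delta(p)\le\varepsilon\}$. Let $N(\varepsilon)$ be the least number of intervals of length $\varepsilon^{1/\beta}$ that cover $\mathcal P_\varepsilon$. Under Assumption 3, define the *scale spread*

$$
\omega(\varepsilon)=\max_{p,p'\in\mathcal P_\varepsilon}\{\sigma(p)-\sigma(p')\}.
$$

The policy knows neither function.

**Theorem 1 (Upper bounds).** Suppose Assumptions 1 and 2 hold.

(a) Under Assumption 3, TCE in location–scale mode satisfies

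$$
\mathsf{Reg}_T\le C\ell^5\sup_{\varepsilon>0}\min\Big\{T\varepsilon,\ \frac{N(\varepsilon)}{\varepsilon}+\Big(\frac{\omega(\varepsilon)}{\varepsilon}\Big)^{r}\Big\}.
$$

(b) TCE in unrestricted mode satisfies

$$
\mathsf{Reg}_T\le C\ell^5\sup_{\varepsilon>0}\min\{T\varepsilon,\ N(\varepsilon)\varepsilon^{-r}\}.
$$

**Remark 1.** In (a), $N(\varepsilon)/\varepsilon$ is the usual cost of searching over prices, and $(\omega(\varepsilon)/\varepsilon)^r$ is the cost of censoring. Additive demand has $\omega\equiv0$. TCE then recovers the rates $T^{2/3}$, $T^{3/5}$ and $T^{1/2}$ for every $\gamma>1$, without bounded demand or a density lower bound.

The next result shows that the censoring term, with exponent two, is necessary for arbitrary demand curves. Say that $F$ has an $(m,H)$ *tail block*, where $m,H>0$, if for some $z_0$,

$$
F(z_0)\ge\frac{1+\bar\phi}{2}\qquad\text{and}\qquad F\ge m\cdot\mathrm{Unif}[z_0+H,z_0+2H]\ \text{ as measures}.
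$$

Every law with a piecewise continuous density has such a block. For $|u|\le1/2$, define $F^u$ by multiplying the density of the uniform component by $1+u$ on the lower half of the block and by $1-u$ on the upper half.

**Theorem 2 (Lower bound for given demand curves).** Let $(\lambda,\sigma,F)$ satisfy Assumptions 1–3, and let $F$ have an $(m,H)$ tail block. Take $\varepsilon>0$ with $\omega(\varepsilon)>0$ and

$$
u:=\frac{16\varepsilon}{bmH\,\omega(\varepsilon)}\le\frac12 .
$$

On at least one of $(\lambda,\sigma,F^{u})$ and $(\lambda,\sigma,F^{-u})$, any given policy has

$$
\mathsf{Reg}_T\ge c\min\Big\{T\varepsilon,\ mH^3\Big(\frac{\omega(\varepsilon)}{\varepsilon}\Big)^2\Big\}.
$$

**Theorem 3 (Minimax rates).** Fix $\mathcal P$, $b$, $h$ and $\gamma\in(1,3]$. Let $M,L,1/\mu_0,1/\sigma_0,1/s_0$ be sufficiently large constants. For each class below and all large $T$, the minimax regret lies between $cT^a$ and $C\ell^5T^a$, where $a$ is the tabulated exponent.

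| Class | (Lip) | (sm) | (qg) |
|---|---|---|---|
| Multiplicative, or location–scale | $\dfrac r{r+1}$ | $\dfrac r{r+1}$ | $\dfrac r{r+2}$ |
| Unrestricted | $\dfrac{r+1}{r+2}$ | $\dfrac{2r+1}{2r+3}$ | $\dfrac r{r+1}$ |

The lower bounds in the first row hold even if $\sigma$ is known and decreasing and $G$ is analytic and concave. Those in the last column hold for strongly concave $G$. For $\gamma=3$, all hard instances have bounded demand, with a density bounded above and below on an interval.

**Remark 2.** Overstocking cannot be avoided. Under a capacity limit that admits every optimal inventory with a margin, multiplicative demand can force linear regret. This is proved at the end of Appendix F.

**Interpreting the exponents.** Learning $\theta$ within $\delta$ costs about $\delta^{-r}$. If prices with different scales are nearly tied, this error costs $\delta$ per round, which gives $r/(r+1)$. More smoothness does not help. Under quadratic growth, the error costs only $\delta^2$ per round, which gives $r/(r+2)$.

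The threshold is the third moment because demand of size $H$ contributes $H^2$ to the variance and costs $H$ to observe. With only a bounded variance, $r=3$. Even strongly concave profit then has minimax regret $\widetilde\Theta(T^{3/5})$ under multiplicative noise, against $\widetilde O(\sqrt T)$ under additive noise.

## 6 Conclusion

Under location–scale demand, ordinary sales reveal the profit curve up to one coefficient. The cost of learning that coefficient determines the minimax regret for multiplicative noise. With a bounded third moment, it leaves the strongly concave rate at $\sqrt T$ and raises the smooth rate from $T^{3/5}$ to $T^{2/3}$.

We have not optimized the logarithmic factors or tested the policy numerically. TCE needs the moment bound and must be told whether Assumption 3 holds. Fixed ordering costs and lead times are outside our model.

## Appendix A: Proof Roadmap and Common Notation

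Appendix B states the algorithms. Appendix C analyzes the two subroutines and the effect of carryover. Appendix D proves the upper bounds. Appendices E and F construct the hard instances and prove the lower bounds.

We use two standard inequalities for $n$ i.i.d. samples.

- **DKW inequality** (Massart, 1990). The empirical distribution function is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2n\eta^2}$.
- **Bernstein's inequality.** If $0\le X\le R$ and $\mathbb EX^2\le v$, the sample mean is within $\zeta$ of $\mathbb EX$, except with probability at most $2\exp\{-n\zeta^2/(2v+2R\zeta/3)\}$.

Assumption 1 gives

$$
\mathbb E[(D-y)^+\mid p]\le My^{1-\gamma},\qquad G^*-Q(p,y)\le(p_{\max}+b)\bar\mu+hy.\tag{4}
$$

**Batches.** TCE plays a sequence of batches. The price, stock target and length of a batch are fixed when it starts, so its demands are conditionally i.i.d. For the analysis, let the policy continue beyond round $T$.

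Call search batch $k$ *accurate* if the empirical distribution function of its demands is uniformly within $\eta_k=\sqrt{\ell/2^k}$ of $F_p$. Call a probe batch accurate if its sample mean in Algorithm 3 is within $\zeta$ of its expectation. Let $\mathcal E$ be the event that every batch starting by round $T$ is accurate.

Each batch fails with conditional probability at most $2e^{-\ell}$. For search batches this is the DKW inequality, and for probe batches it is checked in the proof of Proposition 2. At most $T$ batches start, so $\mathbb P(\mathcal E^c)\le2Te^{-\ell}\le1/T$.

## Appendix B: Algorithm Listings and Tuning

Given a target $\hat y_t$, the seller stocks $y_t=\max\{x_t,\hat y_t\}$. It passes $\min\{O_t,\hat y_t\}=\min\{D_t,\hat y_t\}$ to the algorithm. "Sales" below means these truncated values. The prices and targets are therefore the same with and without carryover.

The tuning constants are

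$$
c_{\rm ev}=\frac{4(1+p_{\max}+b)\bar y}{\rho},\qquad c_0=L|\mathcal P|^\beta,\qquad c_1=2(1+b+b\bar\theta)+\frac{b\{1+(1+\bar\theta)(\bar\mu+2)\}}{B_0}.
$$

In unrestricted mode, take $c_1=2(1+b)$ instead.

**Algorithm 1 (Tail-Calibrated Elimination).** Begin with three active cells: $\mathcal P$, $\{p_{\min}\}$ and $\{p_{\max}\}$. For $j=0,1,\dots$, until the horizon ends:

1. Set $\varepsilon_j=2^{-\beta j}$, and let $\mathcal A_j$ be the set of midpoints of the active cells. For each $a\in\mathcal A_j$, run $\mathsf{Search}(a,\varepsilon_j)$ to obtain $\hat S(a),\hat A(a),\hat B(a)$.
2. Compute the planned volume $V_j$.
   - *Location–scale mode:* set $\hat\omega_j=\max_{\mathcal A_j}\hat B-\min_{\mathcal A_j}\hat B$, $\delta_j=\varepsilon_j/\max\{\hat\omega_j,\varepsilon_j\}$ and $V_j=W(\delta_j)$.
   - *Unrestricted mode:* set $V_j=|\mathcal A_j|W(\varepsilon_j)$.
3. Let $a_0=\min\mathcal A_j$. If $V_j>T\varepsilon_j$, run $\mathsf{Search}(a_0,0)$ for all remaining rounds.
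4. Otherwise, estimate the mean demands.
   - *Location–scale mode:* let $\tilde\mu=\mathsf{Probe}(a_0,\delta_j)$, and set
   $$\hat\theta=\frac{\tilde\mu-\hat A(a_0)}{\max\{\hat B(a_0),B_0\}},\qquad \hat\mu(a)=\hat A(a)+\hat\theta\hat B(a).$$
   - *Unrestricted mode:* set $\hat\mu(a)=\mathsf{Probe}(a,\varepsilon_j)$ for each $a\in\mathcal A_j$.
5. Put $\hat G(a)=\hat S(a)-b\hat\mu(a)$. Keep the cells whose midpoints satisfy $\hat G(a)\ge\max_{\mathcal A_j}\hat G-(c_0+c_1)\varepsilon_j$. Bisect each kept interval, and leave kept singletons unchanged.

**Algorithm 2 ($\mathsf{Search}(p,\varepsilon)$).** Set $y^{(0)}=\bar y$. For $k=0,1,\dots$:

1. Play price $p$ and target $y^{(k)}$ for $2^k$ rounds. Let $o_i$ be the sales and $\hat F_k$ their empirical distribution function.
2. If $c_{\rm ev}\eta_k\le\varepsilon$, compute
$$\hat\Lambda_u=\max_{0\le y\le\bar y}\Big\{y-\frac1{u2^k}\sum_i(y-o_i)^+\Big\}.$$
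Return $\hat S=(p+b)\hat\Lambda_{\phi(p)}$, $\hat A=\hat\Lambda_\rho$ and $\hat B=\hat\Lambda_\rho-\hat\Lambda_{\rho/2}$.
3. Otherwise, set $y^{(k+1)}=\min\big\{y^{(k)},\inf\{y:\hat F_k(y)\ge\phi(p)+\eta_k\}\big\}$, where $\inf\emptyset=\infty$.

**Algorithm 3 ($\mathsf{Probe}(p,\delta)$).** Let $K$ be the least nonnegative integer with $M2^{-K(\gamma-1)}\le\delta/2$. Set

$$
\zeta=\frac{\delta}{2(K+1)},\qquad v_k=2M2^{k(2-\gamma)},\qquad n_k=\Big\lceil2\ell\Big(\frac{v_k}{\zeta^2}+\frac{2^k}{\zeta}\Big)\Big\rceil.
$$

For $k=0,\dots,K$, play price $p$ and target $2^k$ for $n_k$ rounds. Compute the sample mean of $X_k$, where

$$
X_0=\min\{D,1\},\qquad X_k=(\min\{D,2^k\}-2^{k-1})^+\quad(k\ge1).
$$

Return the sum of these $K+1$ sample means.

## Appendix C: Proofs for the Calibration and Inventory Results

**Proof of Lemma 1.** We have $q_p(u)=\lambda(p)+\sigma(p)F^{-1}(u)$. With $a_F=\rho^{-1}\int_0^\rho F^{-1}$, this gives

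$$
A=\lambda+\sigma a_F,\qquad B=\sigma s_F,\qquad \mu=\lambda+\sigma\mathbb E\xi .
$$

Thus $\mu=A+\theta B$ for $\theta=(\mathbb E\xi-a_F)/s_F$. Since $0\le\mu-A\le\bar\mu$ and $B\ge B_0$, we have $0\le\theta\le\bar\theta$. The formula for $G$ follows from (3). ∎

**Proof of Proposition 1.** The last batch has size between $c_{\rm ev}^2\ell\varepsilon^{-2}$ and twice that number, and $c_{\rm ev}\ge1$. This gives the bounds on $n(\varepsilon)$. Now work on $\mathcal E$, and abbreviate $\phi=\phi(p)$ and $y^*=y^*(p)$.

*The targets stay above $y^*$.* This holds for $y^{(0)}=\bar y$. For $y<y^{(k)}$, sales and demands have the same empirical distribution function, so $|\hat F_k(y)-F_p(y)|\le\eta_k$. If $y^{(k+1)}<y^{(k)}$, right continuity gives $\hat F_k(y^{(k+1)})\ge\phi+\eta_k$. Then $F_p(y^{(k+1)})\ge\phi$, so $y^{(k+1)}\ge y^*$. The claim follows by induction.

*Inventory loss.* Every $y<y^{(k+1)}$ satisfies $\hat F_k(y)<\phi+\eta_k$, and hence $F_p(y)<\phi+2\eta_k$. By (1), a round of batch $k+1$ loses at most $2C_p\bar y\eta_k$. Batch $0$ loses at most $C_p\bar y$. Batch $k$ begins within the first $n$ rounds only if $2^k\le n$. The total loss is therefore at most

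$$
C\sum_{k:\,2^k\le n}\sqrt{\ell2^k}\le C\sqrt{\ell n}.
$$

*Estimation.* Let $k$ be the last batch, with demands $D_i$, and let $\rho/2\le u\le\phi$. Since $\mathbb E(y-D)^+=\int_0^yF_p$, accuracy of the batch gives

$$
\Big|2^{-k}\sum_i(y-D_i)^+-\mathbb E(y-D)^+\Big|\le\bar y\eta_k\qquad(0\le y\le\bar y).
$$

Because $o_i\le D_i$, formula (2) yields $\hat\Lambda_u\le\Lambda_u+\bar y\eta_k/u$. At $y=q_p(u)\le y^*\le y^{(k)}$, we have $(y-o_i)^+=(y-D_i)^+$. Evaluating the objective there yields $\hat\Lambda_u\ge\Lambda_u-\bar y\eta_k/u$. Hence $|\hat\Lambda_u-\Lambda_u|\le2\bar y\eta_k/\rho$, and all three outputs have error at most $c_{\rm ev}\eta_k\le\varepsilon$. ∎

**Proof of Proposition 2.** We have $0\le X_k\le2^k$ and $\mathbb EX_0^2\le1\le v_0$. For $k\ge1$, Markov's inequality and $\gamma\le3$ give

$$
\mathbb EX_k^2\le4^{k-1}\,\mathbb P(D>2^{k-1})\le M2^{(k-1)(2-\gamma)}\le v_k.
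$$

By Bernstein's inequality, each batch is accurate except with probability at most $2e^{-\ell}$.

The expectations of the $X_k$ sum to $\mathbb E\min\{D,2^K\}$, which is within $\delta/2$ of $\mu(p)$ by (4). On $\mathcal E$, the sampling errors sum to at most $(K+1)\zeta=\delta/2$.

Finally, $2^K\le2(2M/\delta)^{1/(\gamma-1)}$, and so

$$
W(\delta)\le C\ell\sum_{k=0}^K\Big(\frac{2^{k(3-\gamma)}}{\zeta^2}+\frac{4^k}{\zeta}\Big)\le C\ell(K+1)^3\Big(\delta^{-2-\frac{3-\gamma}{\gamma-1}}+\delta^{-1-\frac2{\gamma-1}}\Big).
$$

Both powers of $\delta$ equal $\delta^{-r}$, and $K+1\le C\log(2/\delta)$. ∎

To account for carryover, let $Y_i$ be the target of batch $i$. Define the *charged cost*

$$
\mathcal C=\sum_{t=1}^T\{G^*-Q(p_t,\hat y_t)\}+\sum_{i\text{ started by }T}Y_i(1+Y_i).
$$

**Lemma 2 (Carryover).** In both inventory models, $\mathsf{Reg}_T\le C\,\mathbb E[\mathcal C]$.

**Proof.** Without carryover $y_t=\hat y_t$, so consider the model with carryover. The slope of $Q(p,\cdot)$ is at least $-h$. Stocking $y_t$ in place of $\hat y_t$ therefore adds at most $h(y_t-\hat y_t)$ to regret.

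Suppose $y_t>\hat y_t$, and let $s<t$ be the last round with $y_s=\hat y_s$. Such a round exists because $x_1=0$. Then $\hat y_{s+1}<x_{s+1}\le\hat y_s$, so $s$ is the last round $t_i$ of some batch $i$. Nothing is ordered in rounds $s+1,\dots,t$. Hence, for every $t$,

$$
y_t-\hat y_t\le\sum_{i:\,t_i<t}\big(Y_i-D_{t_i}-\dots-D_{t-1}\big)^+.\tag{5}
$$

Let $d_0=(2M/\mu_0)^{1/(\gamma-1)}$. By (4), each $\min\{D_s,d_0\}$ has conditional mean at least $\mu_0/2$. Condition on the history just before $D_{t_i}$ is drawn. The time $t_i$ is then already known, because batch lengths are fixed in advance.

Let $\tau_i$ be the number of these truncated demands, starting at $t_i$, that are needed to reach a total of $Y_i$. Optional stopping gives $(\mu_0/2)\,\mathbb E[\min\{\tau_i,n\}]\le Y_i+d_0$ for every $n$. Thus $\mathbb E\tau_i\le C(1+Y_i)$ conditionally.

Summed over $t$, the $i$th term of (5) is at most $Y_i\tau_i$. Its conditional expectation is at most $CY_i(1+Y_i)$. Summing over batches proves the lemma. ∎

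We record two consequences. First, $n$ rounds of a search contain at most $1+\log_2n\le2\sqrt n$ batches, each with target at most $\bar y$. By Proposition 1, on $\mathcal E$,

$$
\text{the first }n\text{ rounds of a search at }p\text{ contribute at most }n\Delta(p)+C\sqrt{\ell n}\text{ to }\mathcal C.\tag{6}
$$

Second, by (4) and $n_k\ge2^k$, on every sample path,

$$
\text{a probe of accuracy }\delta\text{ contributes at most }CW(\delta)\text{ to }\mathcal C.\tag{7}
$$

## Appendix D: Complete Proofs of the Upper Bounds

**Lemma 3 (Pairwise accuracy).** On $\mathcal E$, whenever phase $j$ reaches Step 5, all $a,a'\in\mathcal A_j$ satisfy

$$
\big|\{\hat G(a)-\hat G(a')\}-\{G(a)-G(a')\}\big|\le c_1\varepsilon_j.
$$

**Proof.** In unrestricted mode, (3) and the two propositions give $|\hat G(a)-G(a)|\le(1+b)\varepsilon_j$, which suffices.

In location–scale mode, put $\tilde B=\max\{\hat B(a_0),B_0\}$. Since $B(a_0)\ge B_0$, we have $|\tilde B-B(a_0)|\le\varepsilon_j$. Using $\mu(a_0)=A(a_0)+\theta B(a_0)$, we obtain

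$$
|\hat\theta-\theta|=\frac{|\tilde\mu-\hat A(a_0)-\theta\tilde B|}{\tilde B}\le\frac{\delta_j+(1+\bar\theta)\varepsilon_j}{B_0}.
$$

By Lemma 1, on $\mathcal A_j$,

$$
\hat G-G=(\hat S-S)-b(\hat A-A)-b\theta(\hat B-B)-b(\hat\theta-\theta)\hat B .
$$

The first three terms total at most $(1+b+b\bar\theta)\varepsilon_j$ in absolute value. The last term differs between $a$ and $a'$ by at most $b|\hat\theta-\theta|\hat\omega_j$. Now use $\delta_j\hat\omega_j\le\varepsilon_j$ and $\hat\omega_j\le\bar\mu+2$. ∎

**Lemma 4 (Price geometry).** If $p^*$ is an interior maximizer of $G$, then $\Delta(p)\le L|p-p^*|^\beta$ for all $p$. If $a\pm s\in\mathcal P$, then

$$
\Delta(a+s)+\Delta(a-s)\le2\Delta(a)+2L|s|^\beta.
$$

**Proof.** For $\beta=1$, both claims follow from Lipschitz continuity. For $\beta=2$, the second claim is midpoint convexity of $G(p)+Lp^2$. For the first, let $g$ be a subgradient at $p^*$ of the convex function $G(p)+L(p-p^*)^2$. Then

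$$
G(p)\ge G^*+g(p-p^*)-L(p-p^*)^2.
$$

Since $p^*$ is an interior maximizer, $g=0$. ∎

**Lemma 5 (Active prices).** Put $c_2=\max\{(p_{\max}+b)\bar\mu,\ 4(5c_0+4c_1)\}$. On $\mathcal E$, every phase that starts by round $T$ satisfies

$$
\mathcal A_j\subseteq\mathcal P_{c_2\varepsilon_j},\qquad|\mathcal A_j|\le CN(c_2\varepsilon_j).
$$

**Proof.** Fix a maximizer $p^*$. If it is an endpoint, follow its singleton cell. Otherwise, follow a nested sequence of dyadic intervals containing it. Let $a_j^*$ be the midpoint of the followed cell in phase $j$. Lemma 4 gives $\Delta(a_j^*)\le c_0\varepsilon_j$.

If this cell is active, Lemma 3 gives $\hat G(a)-\hat G(a_j^*)\le(c_0+c_1)\varepsilon_j$ for all $a\in\mathcal A_j$. The cell is therefore kept. By induction, the followed cell is active in every phase.

If the cell of $a$ is kept, then $G(a_j^*)-G(a)\le(c_0+2c_1)\varepsilon_j$, so $\Delta(a)\le2(c_0+c_1)\varepsilon_j$. When this cell is an interval, its children have midpoints $a\pm s$ with $s=|\mathcal P|2^{-j-2}$. Gaps are nonnegative, so Lemma 4 bounds each child's gap by

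$$
2\Delta(a)+c_0\varepsilon_j\le(5c_0+4c_1)\varepsilon_j\le c_2\varepsilon_{j+1}.
$$

A kept singleton obeys the same bound. For $j=0$, the inclusion follows from (4) with $y=0$.

Apart from the two endpoints, points of $\mathcal A_j$ are at least $|\mathcal P|\varepsilon_j^{1/\beta}$ apart. An interval of length $(c_2\varepsilon_j)^{1/\beta}$ contains at most $1+c_2^{1/\beta}/|\mathcal P|$ of them. This proves the count. ∎

**Proof of Theorem 1.** On every sample path, a search round contributes at most $C$ to $\mathcal C$, including its batch charge. The probes have total volume at most $\sum_jT\varepsilon_j\le2T$. Hence $\mathcal C\le CT$ by (7), and $\mathcal E^c$ contributes at most $C$ to $\mathbb E[\mathcal C]$. It remains to bound $\mathcal C$ on $\mathcal E$.

Phase $j$ finishes Step 1 only if $n(\varepsilon_j)\le T$, which forces $\varepsilon_j\ge T^{-1/2}$. At most $C\ell$ phases therefore start.

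*Searches.* Let $T_j$ be the number of rounds spent in Step 1 of phase $j$. Then $T_j\le\min\{T,\ C\ell|\mathcal A_j|\varepsilon_j^{-2}\}$. A complete search satisfies $\sqrt{\ell n(\varepsilon_j)}\le\varepsilon_jn(\varepsilon_j)$. By (6) and Lemma 5, Step 1 costs at most

$$
C\varepsilon_jT_j\le C\min\{T\varepsilon_j,\ \ell|\mathcal A_j|/\varepsilon_j\}.
$$

At most one search is cut off by the horizon, and it adds at most $C\sqrt{\ell T}$.

*Probes and commitment.* If $V_j\le T\varepsilon_j$, the probes of phase $j$ cost at most $CV_j$ by (7). Otherwise TCE commits, and by (6) the rest of the horizon costs at most $c_2T\varepsilon_j+C\sqrt{\ell T}$. In either case the cost is at most $C\min\{T\varepsilon_j,V_j\}$, apart from one term $C\sqrt{\ell T}$.

Set $V_j=0$ if Step 2 is not reached. Combining these bounds with Lemma 5 gives

$$
\mathcal C\le C\sqrt{\ell T}+C\sum_j\min\Big\{T\varepsilon_j,\ \frac{\ell N(c_2\varepsilon_j)}{\varepsilon_j}+V_j\Big\}.\tag{8}
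$$

In location–scale mode, $B=s_F\sigma$ with $s_F\le\bar\mu/\sigma_0$. Lemma 5 gives $\hat\omega_j\le C\omega(c_2\varepsilon_j)+2\varepsilon_j$. Also $\delta_j\ge T^{-1/2}/(\bar\mu+2)$. Proposition 2 then yields

$$
V_j\le C\ell^4\big\{1+(\omega(c_2\varepsilon_j)/\varepsilon_j)^r\big\}.
$$

In unrestricted mode, it yields $V_j\le C\ell^4N(c_2\varepsilon_j)\varepsilon_j^{-r}$.

Take $\varepsilon=c_2\varepsilon_j$, and use $N\ge1$ and $\varepsilon_j\le1$. Each summand of (8) is then at most $C\ell^4$ times the relevant supremum in Theorem 1. Both suprema are at least $\sqrt T$, as the choice $\varepsilon=T^{-1/2}$ shows. Summing over phases and applying Lemma 2 completes the proof. ∎

**Proof of the upper bounds in Theorem 3.** For $k>0$,

$$
\sup_{\varepsilon>0}\min\{T\varepsilon,\varepsilon^{-k}\}=T^{k/(k+1)}.\tag{9}
$$

We always have $N(\varepsilon)\le1+|\mathcal P|\varepsilon^{-1/\beta}$, and Assumption 3 gives $\omega(\varepsilon)\le L|\mathcal P|$. Thus values $\varepsilon>1$ contribute only a constant in Theorem 1. Under (qg), $\mathcal P_\varepsilon$ has diameter at most $2\sqrt{L\varepsilon}$. Then $N(\varepsilon)\le C$ and $\omega(\varepsilon)\le C\sqrt\varepsilon$.

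For $\varepsilon\le1$, the second argument of the minimum in Theorem 1 is therefore at most $C\varepsilon^{-k}$. Since $r\ge2$, the values of $k$ under (Lip), (sm) and (qg) are

- $r$, $r$ and $r/2$ in part (a);
- $r+1$, $r+\tfrac12$ and $r$ in part (b).

Now apply (9). For additive demand the values in part (a) are $2$, $3/2$ and $1$, which proves Remark 1. ∎

## Appendix E: Proofs for the Lower Bound Construction

### E.1 Tilting the Tail

Fix a base instance $(\lambda,\sigma,F)$ with an $(m,H)$ tail block, value curve $G$ and gaps $\Delta$. For a continuous $u:\mathcal P\to[-\tfrac12,\tfrac12]$, let $\mathcal I^u$ be the instance with demand $\lambda(p)+\sigma(p)\xi$, where $\xi\sim F^{u(p)}$. If $u$ is constant, this is again a location–scale instance.

Fix a policy. Write $G^u$, $\Delta^u$ and $\mathbb P^u$ for the values, gaps and law of the observed history under $\mathcal I^u$. Call round $t$ *deep* if

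$$
y_t>\lambda(p_t)+\sigma(p_t)(z_0+H).
$$

Put $\sigma_{\min}=\min_p\sigma(p)$ and $c_3=(p_{\min}+b+h)\sigma_{\min}(1-\bar\phi)/2$.

**Lemma 6 (Value, cost and information).**

(a) $G^u(p)=G(p)+\tfrac14bmH\sigma(p)u(p)$.

(b) Under every $\mathcal I^u$, a deep round has regret at least $c_3H$.

(c) For any two tilts $u,u'$,

$$
\mathrm{KL}(\mathbb P^u\|\mathbb P^{u'})\le\frac{4m}3\,\mathbb E^u\sum_{t=1}^T\mathbf 1\{t\text{ deep}\}\,\big(u(p_t)-u'(p_t)\big)^2.
$$

**Proof.** (a) A tilt leaves $F$ unchanged on $(-\infty,z_0+H]$. This set contains all quantiles up to level $\bar\phi$, so $S(p)$ is unchanged. The tilt moves signed mass $mu/2$ down by $H/2$, which lowers $\mathbb E\xi$ by $mHu/4$. Apply (3).

(b) The integrand in (1) is nonnegative above $y^*(p)$. It is at least $(1-\bar\phi)/2$ on $[\lambda+\sigma z_0,\lambda+\sigma(z_0+H)]$, an interval of length at least $\sigma_{\min}H$.

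(c) In a round that is not deep, the conditional law of sales is the same under both instances. In a deep round, sales are a function of $\xi$, so their divergence is at most that of the noise laws.

For scalar tilts, write $F^u=(1-m)F_{\rm rest}+m\nu_u$, where $\nu_u$ is the tilted uniform law. By convexity of KL and the bound $\mathrm{KL}\le\chi^2$,

$$
\mathrm{KL}(F^u\|F^{u'})\le m\,\chi^2(\nu_u\|\nu_{u'})=m\,\frac{(u-u')^2}{1-u'^2}\le\frac{4m}3(u-u')^2.
$$

The policy uses the same action kernels under both instances. The chain rule for KL now gives (c). ∎

**Lemma 7 (Two opposite tilts).** Let $|u|\le\bar u$ with $0<\bar u\le1/2$. Suppose that some prices $p',p''$ and some $\varepsilon>0$ satisfy

$$
\tfrac14bmH\{\sigma(p')u(p')-\sigma(p'')u(p'')\}\ \ge\ \Delta(p')+\Delta(p'')+2\varepsilon.\tag{10}
$$

Then on at least one of $\mathcal I^u$ and $\mathcal I^{-u}$,

$$
\mathsf{Reg}_T\ge\min\Big\{\frac{T\varepsilon}4,\ \frac{c_3H}{12m\bar u^2}\Big\}.
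$$

**Proof.** By Lemma 6(a), $G^u+G^{-u}=2G\le2G^*$. Hence (10) gives, for every $p$,

$$
\Delta^u(p)+\Delta^{-u}(p)\ge G^u(p')+G^{-u}(p'')-2G^*\ge2\varepsilon.
$$

Suppose the regret on $\mathcal I^u$ is below $c_3H/(12m\bar u^2)$. By Lemma 6(b), the expected number of deep rounds under $\mathcal I^u$ is at most $1/(12m\bar u^2)$. Lemma 6(c) gives $\mathrm{KL}(\mathbb P^u\|\mathbb P^{-u})\le4/9$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $E_t=\{\Delta^u(p_t)\ge\varepsilon\}$. On its complement, $\Delta^{-u}(p_t)\ge\varepsilon$. The two regrets therefore sum to at least

$$
\varepsilon\sum_{t=1}^T\{\mathbb P^u(E_t)+\mathbb P^{-u}(E_t^c)\}\ge\frac{T\varepsilon}2.\qquad∎
$$

### E.2 Baseline Instances

Let $\delta>0$ be small. In this subsection and in the proof of Theorem 3, constants depend only on $\mathcal P,b,h,\gamma$.

**Noise.** Define a variable $Z$ with a tail block as follows.

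- If $\gamma=3$, take $Z\sim\mathrm{Unif}[0,1]$, $z_0=(1+\bar\phi)/2$, $m=H=(1-\bar\phi)/4$ and $\bar u=4\delta/(mH)$. Put $m'=0$.
- If $\gamma<3$, take $H=(8\delta)^{-1/(\gamma-1)}$, $m=H^{-\gamma}$, $z_0=1$ and $\bar u=1/2$. Let $Z\sim(1-m)\mathrm{Unif}[0,1]+m\,\mathrm{Unif}[1+H,1+2H]$. Put $m'=m$.

For small $\delta$, both are valid tail blocks, $\bar u\le1/2$, and

$$
\tfrac14mH\bar u=\delta,\qquad \frac H{m\bar u^2}\ge c\,\delta^{-r}.\tag{11}
$$

Under every tilt, $\mathbb EZ^\gamma\le28$. Indeed, in the second case $\mathbb EZ^\gamma\le1+m(3H)^\gamma$. For $v\le\bar\phi$, the $v$-quantile of $Z$ is $v/(1-m')$.

Let $\xi=\bar z+Z$ for a constant $\bar z>0$, and shift the block with it. Then $s_F\ge\rho/4$. For multiplicative demand $D=\sigma(p)\xi$, equation (3) gives $G=\sigma R$, where

$$
R(p)=\bar zp+\frac{(p+b)\phi(p)}{2(1-m')}-b\,\mathbb EZ.
$$

The last two terms and their first two derivatives are bounded uniformly in $\delta$. Fix $\bar z$ so large that $R\ge1$ and $R'\ge1$ on $\mathcal P$. Let $\bar R$ bound $R$, $R'$ and $|R''|$.

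**Scale.** Let $p^\circ$ be the midpoint of $\mathcal P$, and put $\kappa_*=\min\{|\mathcal P|^{-2},(4|\mathcal P|\bar R)^{-1}\}$. For $0\le\kappa\le\kappa_*$, define

$$
g(p)=1-\kappa(p-p^\circ)^2,\qquad \sigma=g/R.
$$

Then $3/4\le g\le1$ and $|g'|R\le1/4$. It follows that

$$
\sigma_{\min}\ge\frac3{4\bar R},\qquad \sigma'=\frac{g'R-gR'}{R^2}\le-c_\sigma,\qquad c_\sigma:=\frac1{2\bar R^2}.
$$

Also $\sigma$ is analytic, and $\sigma,|\sigma'|,|\sigma''|\le C_\sigma$ for a constant independent of $\kappa$ and $\delta$.

The base instance has value curve $g$. For continuous $v:\mathcal P\to[-1,1]$, Lemma 6(a) and (11) give

$$
G^{\bar uv}=g+b\delta\sigma v.\tag{12}
$$

All these instances satisfy Assumption 1 with fixed constants. For constant $v$, they are multiplicative and also satisfy Assumption 3. When $\gamma=3$, the noise density lies in $[1/2,3/2]$ on $[\bar z,\bar z+1]$. Assumption 2 is checked for each family below.

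## Appendix F: Complete Proofs of the Lower Bounds

**Proof of Theorem 2.** Choose $p',p''\in\mathcal P_\varepsilon$ with $\sigma(p')-\sigma(p'')=\omega(\varepsilon)$. For the stated constant tilt, the left side of (10) equals $4\varepsilon$, and the right side is at most $4\varepsilon$. Lemma 7 gives the lower bound

$$
\min\Big\{\frac{T\varepsilon}4,\ \frac{c_3b^2}{3072}\,mH^3\Big(\frac{\omega(\varepsilon)}{\varepsilon}\Big)^2\Big\}.\qquad∎
$$

**Proof of the lower bounds in Theorem 3.** We use the instances of Appendix E.2. Each choice of $\delta$ below tends to zero with $T$, so it is admissible for large $T$.

*Multiplicative demand.* Take $v\equiv\pm1$. The two instances share the decreasing curve $\sigma$, which may be revealed to the policy. By (12), their value curves are analytic, with uniformly bounded first and second derivatives.

For $\kappa>0$, let $p'=p^\circ-s$ and $p''=p^\circ+s$, where

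$$
s=\min\Big\{\frac{|\mathcal P|}2,\ \frac{b\delta c_\sigma}{2\kappa}\Big\}.
$$

The left side of (10) is at least $2b\delta c_\sigma s$, while $\Delta(p')+\Delta(p'')=2\kappa s^2\le b\delta c_\sigma s$. Thus (10) holds with $\varepsilon=b\delta c_\sigma s/2$. By Lemma 7 and (11), one of the two instances has

$$
\mathsf{Reg}_T\ge c\min\{T\delta s,\ \delta^{-r}\}.
$$

For (Lip) and (sm), take $\kappa=bC_\sigma\delta$. Both value curves have second derivative at most $-2\kappa+bC_\sigma\delta<0$, so they are concave. Here $s$ is a positive constant. The choice $\delta=T^{-1/(r+1)}$ gives $cT^{r/(r+1)}$.

For (qg), take $\kappa=\kappa_*$. For small $\delta$, both second derivatives are at most $-\kappa_*$, and $s$ is a constant multiple of $\delta$. The choice $\delta=T^{-1/(r+2)}$ gives $cT^{r/(r+2)}$.

*Unrestricted demand under (qg).* Take $\kappa=\kappa_*$ and

$$
v(p)=\pm\sin\frac{p-p^\circ}{w},\qquad w^2=\frac{4bC_\sigma\delta}{\kappa_*}.
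$$

For $w\le1$, we have $|(b\delta\sigma v)''|\le4b\delta C_\sigma/w^2=\kappa_*$. Both value curves therefore have second derivative in $[-3\kappa_*,-\kappa_*]$. Their first derivatives are also uniformly bounded.

Let $\tau=\sigma_{\min}/(16C_\sigma)\le1$, and put $p'=p^\circ+\tau w$ and $p''=p^\circ-\tau w$. The left side of (10) is at least $2b\delta\sigma_{\min}\sin\tau\ge b\delta\sigma_{\min}\tau$. Moreover,

$$
\Delta(p')+\Delta(p'')=2\kappa_*\tau^2w^2=\tfrac12b\delta\sigma_{\min}\tau.
$$

So (10) holds with $\varepsilon=b\delta\sigma_{\min}\tau/4$. Lemma 7 and (11) give $c\min\{T\delta,\delta^{-r}\}$. The choice $\delta=T^{-1/(r+1)}$ gives $cT^{r/(r+1)}$.

*Unrestricted demand under (Lip) and (sm).* Take $\kappa=0$, so that $g\equiv1$. Let $w=\delta^{1/\beta}$ and $J=\lfloor|\mathcal P|/w\rfloor$. For small $\delta$, we have $J\ge12$. Choose disjoint open intervals $I_1,\dots,I_J\subset\mathcal P$ of length $w$, with centers $a_k$.

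Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(-\tfrac12,\tfrac12)$ and has $\psi(0)=1$. Instance $k$ uses $v_k(p)=\psi((p-a_k)/w)$, and instance $0$ uses $v\equiv0$. By (12), the derivatives of their value curves up to order $\beta$ are $O(\delta/w^\beta)=O(1)$. They therefore belong to the required class.

Put

$$
\mathcal R=\frac{c_3HJ}{8m\bar u^2}\ \ge\ c\,\delta^{-r-1/\beta}.
$$

Suppose the regret on instance $0$ is below $\mathcal R$. Let $T_k$ count the rounds with price in $I_k$, and let $U_k$ count the deep rounds among them. By Lemma 6(b), $\sum_k\mathbb E_0U_k\le\mathcal R/(c_3H)$. Also $\sum_k\mathbb E_0T_k\le T$. Each of the inequalities

$$
\mathbb E_0U_k\le\frac{3\mathcal R}{c_3HJ}=\frac3{8m\bar u^2},\qquad \mathbb E_0T_k\le\frac{3T}J
$$

fails for fewer than $J/3$ indices. Choose a $k$ that satisfies both.

Lemma 6(c) gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{4m}3\bar u^2\,\mathbb E_0U_k\le\frac12$. By Pinsker's inequality,

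$$
\mathbb E_kT_k\le\frac{3T}J+\frac T2\le\frac{3T}4.
$$

In instance $k$, every price outside $I_k$ has gap at least $b\delta\sigma_{\min}$. The regret on that instance is therefore at least $b\delta\sigma_{\min}T/4$.

In either case, some instance has regret at least $c\min\{T\delta,\delta^{-r-1/\beta}\}$. Take $\delta=T^{-1/(r+1+1/\beta)}$. This gives the exponent $(r+1)/(r+2)$ for $\beta=1$, and $(2r+1)/(2r+3)$ for $\beta=2$. ∎

**Proof of Remark 2.** Use the concave multiplicative pair above, built from the noise law for $\gamma=2$, with $\delta$ fixed independently of $T$. Demand is then bounded. Every optimal inventory is at most $C_\sigma(\bar z+1)$. Impose the capacity $y_t\le C_\sigma(\bar z+1)+1$, which leaves the benchmark unchanged.

For small enough $\delta$, this capacity is below $\sigma_{\min}H$, so no round can be deep. By Lemma 6(c), the two instances generate the same law of observations. The last step in the proof of Lemma 7 then gives regret at least $T\varepsilon/4$ on one of them, with $\varepsilon>0$ independent of $T$. ∎
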